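\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\C}{{\cal C}}

\begin{document}

\title{Solution Spaces of Random Boolean CSP:\\ Universality and Coarse Overlap Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Which shapes can the solution space of a random Boolean CSP have? We ask this in Molloy's model, for constraint sets with a sharp satisfiability threshold, and prove two results.
\begin{enumerate}
\item Up to any fixed accuracy, every compact shape that subsets of the hypercube can approximate is the shape of a random solution space. One constraint of large arity suffices, on a short interval of densities. Likewise, the set of overlaps can approximate any closed subset of $[1/2,1]$ containing $1$. After an affine change of the density axis, the $q$-overlap threshold can approximate any continuous function of $q\in[1/2,1]$ that is largest at $q=1$.
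\item A sharp satisfiability threshold does not imply sharp $q$-overlap thresholds, contrary to Theorem~1 of \cite{I07}. For small $q$, a mixture of 2-clauses and long parity checks is a counterexample. For constraints that each accept two complementary tuples, we give a condition that guarantees sharpness for all $q\in(0,1]$. The condition is also necessary if sharpness is to survive the addition of parity checks.
\end{enumerate}
\end{abstract}

\section{Introduction}

The solution spaces of the standard random constraint satisfaction problems look much alike. In random $k$-SAT with large $k$, almost all solutions are connected at low density \cite{WYYZ}, and at higher density they fall into exponentially many distant regions \cite{AR,AC}. Random linear equations pass from one cluster to exponentially many \cite{AM,IKKM}. M\'ezard, Mora and Zecchina \cite{MMZ,DMMZ} detected such a change through the following decision problem.

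\begin{definition}
Let $d(A,B)$ be the Hamming distance between assignments $A,B\in\{0,1\}^n$, divided by $n$. Their {\em overlap} is $1-d(A,B)$. A formula is {\em $q$-satisfiable} if it has two solutions, possibly equal, whose overlap is within $1/\sqrt n$ of $q$.
\end{definition}

Their method has two steps. One first shows that $q$-satisfiability has a sharp threshold, at a density $W(q)$. One then shows that the curve $W$ has a dip, which produces a gap in the set of overlaps. Istrate \cite{I07} took up both steps for general Boolean constraints in Molloy's model \cite{M}, with the aim of classifying the problems that cluster.

We ask the inverse question: {\em which solution spaces, and which curves $W$, can occur at all?} One might expect a short list. Each variable carries one bit, the variables have no types, and the constraints are placed uniformly at random, so the designer of a constraint cannot decide how its copies are wired together.

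Theorem~\ref{universal} shows that, up to an arbitrarily small error, the only restriction on a compact shape is that it must fit in the hypercube. A random Boolean CSP with a sharp threshold can have exactly seventeen small and distant regions of solutions. Its solution space can resemble a circle, a sphere or a Cantor set. Its overlaps can have any finite number of gaps, and we can prescribe the order in which the overlaps in $[1/2,1]$ disappear as the density grows.

Theorem~\ref{sharpness} concerns the first step of the method. According to \cite[Theorem~1]{I07}, this step works whenever satisfiability has a sharp threshold. We show that it can fail, and that the diameter of the solution space then need not be concentrated. We also prove a corrected statement, which applies to all the constraints built in Theorem~\ref{universal}.

The closest universality theorem that we know is that of Schnider and Weber \cite{SW}. They show that the solution sets of NP-complete Boolean CSP have, after projection, arbitrary topology. There the instance is designed, whereas we design only the constraint. For mean-field spin glasses, Aronow and Lopatto \cite{AL} obtain replica symmetry breaking of arbitrary depth. That result concerns the Gibbs measure and hierarchical structures. Ours, like \cite{MMZ,I07}, concern the set of all solutions, and the shapes need not be hierarchical.

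\section{Preliminaries}

A {\em constraint} is a nonempty relation $R\subseteq\{0,1\}^k$. Let $\C$ be a set of constraints of a common arity $k\ge3$; shorter constraints are padded with dummy variables. A random instance $\Phi$ of $SAT(\C)$ contains each $R\in\C$ on each ordered $k$-tuple of distinct variables, independently with probability $p$. No random negations are applied. The {\em density} $c$ is the expected number of constraints divided by $n$. For bounded $c$ this model is within total variation distance $o(1)$ of the one with Poisson$(cn)$ independent uniform constraints, and we use both. A variable is {\em isolated} if it occurs in no constraint. We write w.h.p.\ for ``with probability $1-o(1)$ as $n\to\infty$''.

Let $c_\epsilon(n)$ be the density at which a decreasing property fails with probability $\epsilon$. The threshold is {\em sharp} if $(c_{1-\epsilon}-c_\epsilon)/c_{1/2}\to0$ for all $\epsilon\in(0,1/2)$. It is {\em coarse} if this ratio is bounded away from zero for some $\epsilon$. Following \cite{I07}, we write $q$-overlap-$SAT(\C)$ for the property of being $q$-satisfiable.

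\begin{definition}
The set $\C$ is {\em interesting} if some $\Gamma_0\in\C$ rejects the all-zero tuple and some $\Gamma_1\in\C$ rejects the all-one tuple. A constraint {\em strongly depends on a literal} if it fixes the value of some $x_i$. It {\em strongly depends on a 2XOR relation} if it implies $x_i\ne x_j$ for some $i,j$. We call $\C$ {\em admissible} if it is interesting and none of its members has either dependence.
\end{definition}

\begin{proposition}[\cite{CD,I05}]\label{cd}
If $\C$ is interesting, then $SAT(\C)$ has a sharp threshold if and only if $\C$ is admissible.
\end{proposition}

We need two more known results. The first is Bourgain's theorem from the appendix of \cite{F99}, in the form given in \cite[Section~10.5]{OD}, specialized to decreasing properties and $p=o(1)$.

\begin{proposition}\label{bourgain}
For all $\epsilon,\Lambda>0$ there are $B,\delta>0$ with the following property. Suppose that a decreasing property has probability $P(p)\in[\epsilon,1-\epsilon]$, where $p=o(1)$ and $p|P'(p)|\le\Lambda$. Then with probability at least $\delta$ the random formula contains a set $F$ of at most $B$ constraints such that conditioning on the presence of $F$ lowers the probability of the property by at least $\delta$.
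\end{proposition}

\begin{proposition}[{\cite[Theorem 2 and Lemma 35]{AM}}]\label{xor}
Let $\ell\ge3$ and $\gamma>e\ln\ell/\ell$. There is $\alpha>0$ such that w.h.p.\ a random homogeneous system of parity checks of length $\ell$ and density $\gamma$ has a set $Z$ of at least $\alpha n$ variables on which every solution of weight at most $\alpha n$ vanishes.
\end{proposition}

Here $Z$ is the 2-core with its flippable cycles removed. The result holds above the 2-core threshold $\min_{\lambda>0}\lambda/(\ell(1-e^{-\lambda})^{\ell-1})$, and the choice $\lambda=\ln\ell$ bounds that threshold by $e\ln\ell/\ell$.

\section{Results}

We describe the desired geometry by finitely many points of a weighted cube, together with the time at which each point should disappear.

\begin{definition}
A {\em pattern} consists of positive weights $\pi_0,\pi_1,\ldots,\pi_r$ with sum $1$, a nonempty set $S\subseteq\{0,1\}^r$, and {\em lifetimes} $T:S\to[0,1]$. We put $d_\pi(s,s')=\sum_{j:s_j\neq s'_j}\pi_j$.

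Given $\delta>0$ and a partition $V_0,\ldots,V_r$ of the variables, an assignment {\em follows} $s\in S$ if it equals $s_j$ on $V_j$ for all $j\ge1$, with at most $\delta n$ exceptions in total.
\end{definition}

\begin{theorem}\label{universal}
For every pattern and every $\delta>0$ there are a constraint $R$ and constants $c_0>\Delta>0$ with the following properties. The problems $SAT(\{R\})$ and $q$-overlap-$SAT(\{R\})$, $q\in(0,1]$, all have sharp thresholds. For each fixed $u\in[-1,2]$, a random instance of density $c_0+u\Delta$ w.h.p.\ has a partition $V_0,\ldots,V_r$ of its variables, in which $V_0$ is the set of isolated variables and $||V_j|/n-\pi_j|\le\delta$ for all $j$, such that:
\begin{itemize}
\item[(i)] every $s\in S$ with $T(s)\ge u+\delta$ is followed by some solution;
\item[(ii)] every solution follows some $s\in S$ with $T(s)\ge u-\delta$.
\end{itemize}
\end{theorem}

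The arity of $R$ is large and the ratio $\Delta/c_0$ is small, both depending on the pattern and on $\delta$.

Call a compact metric space $M$ a {\em limit shape} if for every $\epsilon>0$ there are an admissible $\C$ and a density at which, w.h.p., the set of solutions with the metric $d$ is within Gromov--Hausdorff distance $\epsilon$ of $M$. The {\em measure algebra} is the space of measurable subsets of $[0,1]$ modulo null sets, where the distance between two sets is the measure of their symmetric difference. It is the continuous version of the hypercube; see \cite{DL} for the metrics that embed in it.

\begin{corollary}\label{shapes}
A nonempty compact metric space is a limit shape if and only if it embeds isometrically in the measure algebra. In that case each approximation can be achieved with one constraint, on an interval of densities.
\end{corollary}

For example, a sphere of any dimension, with its geodesic metric scaled to diameter $1$, embeds by sending each point to the hemisphere around it. The Hilbert cube with the metric $\sum_{i\ge1}2^{-i}|x_i-y_i|$ also embeds, so every nonempty compact metrizable space is homeomorphic to a limit shape. From $N$ independent events of probability $1/2$ we get a random CSP whose solutions form exactly $N$ regions, of diameter at most $\epsilon$ and at mutual distance at least $1/3$. These regions are unions of clusters, as in \cite{AR}. We do not claim that they are internally connected.

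\begin{corollary}\label{overlaps}
Let $\epsilon\in(0,1)$. In both statements below, $R$ can be chosen so that all its $q$-overlap thresholds, $q\in(0,1]$, are sharp.
\begin{itemize}
\item[(i)] Let $w:[1/2,1]\to[0,1]$ be continuous, with $w(1)=\max w$. There are $R$ and $c_0>\Delta>0$ such that, for each $q\in[1/2,1]$, a random instance of $SAT(\{R\})$ is w.h.p.\ $q$-satisfiable at density $c_0+(w(q)-\epsilon)\Delta$, and w.h.p.\ not $q$-satisfiable at density $c_0+(w(q)+\epsilon)\Delta$.
\item[(ii)] Let $Q\subseteq[1/2,1]$ be closed, with $1\in Q$. There are $R$ and an interval of densities at which, w.h.p., the set of overlaps of pairs of solutions is within Hausdorff distance $\epsilon$ of $Q$. If $Q$ has $g<\infty$ components, we can also ensure that the Hamming distances between solutions form exactly $g$ runs of consecutive integers, separated by gaps of length $\Omega(n)$.
\end{itemize}
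\end{corollary}

The conditions at $q=1$ are needed, since a satisfiable formula is $1$-satisfiable. The range $[1/2,1]$ cannot be enlarged either. Suppose that the overlaps are within $\epsilon$ of $\{1\}\cup[1/2-2\kappa,1/2-\kappa]$, with $\epsilon$ small in terms of $\kappa$. Then $d(A,B)\le\epsilon$ is an equivalence relation on solutions, and by the Plotkin bound it has $O(1/\kappa)$ classes. So the overlaps are covered by $O(1/\kappa^2)$ intervals of length $4\epsilon$, and cannot approximate an interval of length $\kappa$.

We turn to sharpness. For a constraint $R$, let $R^\pm$ be the set of tuples $x$ such that both $x$ and its complement $\bar x$ belong to $R$. For even $\ell>k$, let $\C_\ell$ consist of the members of $\C$, padded to arity $\ell$, and the parity check $x_1\oplus\cdots\oplus x_\ell=0$.

\begin{theorem}\label{sharpness}
Let $\C$ be admissible, and suppose that $R^\pm\neq\emptyset$ for all $R\in\C$.
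\begin{itemize}
\item[(i)] If no $R^\pm$ strongly depends on a 2XOR relation, then $q$-overlap-$SAT(\C)$ has a sharp threshold for every $q\in(0,1]$. The same holds for every $\C_\ell$.
\item[(ii)] Otherwise, for every sufficiently large even $\ell$ there is $q_0>0$ such that $q$-overlap-$SAT(\C_\ell)$ has a coarse threshold for all $q\in(0,q_0)$, although $SAT(\C_\ell)$ has a sharp threshold.
\end{itemize}
\end{theorem}

Part (i) includes $k$-SAT for $k\geq3$, which was treated in \cite{DMMZ}. Part (ii) applies when $\C$ is the set of 2-clauses, because $(x\vee y)^\pm$ is the relation $x\ne y$. Since $\C_\ell$ is admissible, this contradicts \cite[Theorem~1]{I07}.

The gap in that proof is in its Lemma~2. There one has a set of variables, none of which can take a given value in {\em both} assignments, and concludes that a constraint demanding this value on one of them destroys the pair. But the two assignments may meet the demand at different variables.

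\section{Proof of Theorem~\ref{universal}}

We divide the arguments of $R$ into $r$ blocks, and let the class of a variable be the first block in which it occurs anywhere in the formula. The constraint asks that, for some $s\in S$, each block $j$ be as close to the constant $s_j$ as the earlier classes permit. Each copy of $R$ may choose its own $s$. However, the earlier classes use up almost all of the tolerance in block $j$, so copies that share variables of class $j$ are forced to agree on $s_j$.

\medskip\noindent{\bf The constraint.}
We may assume that $s_1=1$ and $s_2=0$ for all $s\in S$. To arrange this, prepend two such coordinates, each with weight $\min(\delta/5,\pi_1/3)$ taken from $\pi_1$. Then apply the theorem with $\delta/5$ and merge the first three classes. The conflict between the two new blocks will measure the density.

For $d_1,\ldots,d_r>0$ with sum $D$, define
\[
\pi_j(t)=e^{-t(d_1+\cdots+d_{j-1})}(1-e^{-td_j})\quad(1\le j\le r),\qquad \pi_0(t)=e^{-tD}.
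\]
The equations $\pi_j(1)=\pi_j$ can be solved one after another. So we can fix rational $d_j$ with $|\pi_j(1)-\pi_j|<\delta/2$ for $0\le j\le r$.

Next choose a small $\eta>0$. Then choose $K$, large in terms of $\eta$, so that all $k_j=d_jK$ are integers. Put $k=DK$ and $\xi=K^{-1/3}$; we may assume $\xi\le\eta^6$. Unless stated otherwise, implicit constants in this section depend only on $d_1,\ldots,d_r$. Set $c_0=1/K$ and $\Delta=\eta/K$. The density is then $t/K$, where $t=1+\eta u$.

Block $j$ has $k_j$ positions. For $s\in S$ let
\[
\varphi_j(s,t)=\sum_{i<j,\ s_i\ne s_j}\pi_i(t),
\]
so that $\varphi_1=0$ and $\varphi_2=\pi_1(t)$. Define the tolerances
\[
\theta_1(s)=\eta^3,\qquad\theta_2(s)=\pi_1(1+\eta T(s)),\qquad\theta_j(s)=\varphi_j(s,1)+\sqrt\eta\quad(j\ge3).
\]
The derivative of $\pi_1(t)$ is at least $d_1e^{-2d_1}$ on $[0,2]$. Hence for small $\eta$, all $j$ and all $u\in[-1,2]$,
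\begin{eqnarray}
\theta_j(s)&\le&\varphi_j(s,t)+2\sqrt\eta,\label{tight}\\
\theta_j(s)&\ge&\varphi_j(s,t)+\eta^3\qquad\mbox{if }T(s)\ge u+\delta.\label{slack}
\end{eqnarray}

A {\em mismatch} with $s$ is a position in some block $j$ whose value is not $s_j$. Let $R_s$ be the set of tuples that have at most $\theta_j(s)k_j$ mismatches with $s$ in each block $j$. Let $z$ be the tuple that is $1$ on block 1 and $0$ elsewhere, and let $R_*$ be the set of tuples that differ from $z$, or from $\bar z$, in at most two positions. Our constraint is
\[
R=R_*\cup\bigcup_{s\in S}R_s.
\]
It rejects both constant tuples, because of blocks 1 and 2. Also $R^\pm\supseteq R_*$, and $R_*$ allows all four values on any two positions. So the sharpness claims follow from Theorem~\ref{sharpness}(i), which is proved independently in the next section. This is the only purpose of $R_*$.

\medskip\noindent{\bf Two properties of the random formula.}
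Condition on the number of constraints, $m=(t+o(1))n/K$. The formula has $km\le2Dn$ positions. A {\em cell} is one block of one constraint.

\begin{lemma}\label{cells}
W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] For every $x>0$, any $xn$ variables occupy $O(\sqrt x)n$ positions.
\item[(b)] Let $P,P',P''$ be any disjoint sets of cells, with $xn,x'n,x''n$ positions respectively. Let $U$ be the set of variables that occur in $P'$ but not in $P''$, and put $\nu=(1-e^{-x'})e^{-x''}$. Then, up to errors of at most $\xi n$, the set $U$ has $\nu n$ elements, these occupy $x\nu n$ positions of $P$, and $(1-e^{-x})\nu n$ of them occur in $P$.
\end{itemize}
\end{lemma}

\begin{proof}
First fill all positions with independent uniform variables. The degrees are asymptotically Poisson with mean at most $2D$, and Chebyshev's inequality gives $\sum_v\deg(v)^2=O(n)$ w.h.p. Part (a) follows by Cauchy--Schwarz.

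For (b), fix $P,P',P''$. The three counts have the stated expectations up to $o(n)$. Changing one position changes the first and third counts by at most $2$. Given $U$, the second count is binomial. By the bounded differences inequality, the estimates fail with probability $\exp(-\Omega(\xi^2n))$, even with $\xi/2$ in place of $\xi$. There are at most $4^{rm}=\exp(O(n/K))$ choices of $P,P',P''$. Since $\xi^2=K^{-2/3}$, a union bound applies for large $K$.

Finally, resample the constraints that contain a repeated variable. For fixed $K$ their expected number is bounded, and w.h.p.\ all degrees are at most $\ln n$. So w.h.p.\ every count changes by $o(n)$.\qed
\end{proof}

\begin{lemma}\label{expansion}
For every $\gamma\in(0,1)$ there is $\beta=\beta(\gamma,D)>0$ such that, if $\gamma k\ge4$, then w.h.p.\ any $h\le\beta m$ constraints contain at least $(1-\gamma)kh$ distinct variables.
\end{lemma}

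\begin{proof}
Expose the $kh$ positions in order. Each repeats an earlier variable with conditional probability at most $kh/(n-k)\le4Dh/m$. Take $\beta=\min\{1/10,(2^{1/\gamma}4D)^{-2}\}$. The probability that some $h$ constraints violate the claim is at most
\[
\binom mh2^{kh}\Big(\frac{4Dh}m\Big)^{\gamma kh}\le\Big(\frac{em}h\Big)^h\Big(\frac hm\Big)^{\gamma kh/2}\le\Big(\frac{eh}m\Big)^h.
\]
The sum over $1\le h\le\beta m$ is $o(1)$.\qed
\end{proof}

Assume the conclusions of both lemmas, with $\gamma=\eta^3\min_jd_j/(4D)$. This choice gives $2\gamma k\le\eta^3k_j/2$ for all $j$. The rest of the argument is deterministic.

Let $V_j$ be the set of variables that occur in block $j$ of some constraint and in no earlier block of any constraint. Apply Lemma~\ref{cells}(b), taking for $P'$ all cells of block $i$ and for $P''$ all cells of earlier blocks. It gives $|V_i|=(\pi_i(t)+O(\xi))n$, so the classes have the required sizes. It also gives the following fact.
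\begin{quote}
$(*)$ If $i<j$ and $P$ is any set of cells of block $j$, with $xn$ positions, then $V_i$ occupies $(x\pi_i(t)+O(\xi))n$ positions of $P$.
\end{quote}

\noindent{\bf Theorem 1(i).}
Let $T(s)\ge u+\delta$. Start with the assignment that equals $s_j$ on $V_j$ for each $j\geq1$. Call a constraint {\em bad} if, in some block $j$, its fraction of mismatches with $s$ exceeds $\varphi_j(s,t)+\eta^3/2$. Block $j$ contains only variables of $V_1,\ldots,V_j$. So if the offending cells of block $j$ have $xn$ positions, then $(*)$ gives $x\eta^3/2=O(\xi)$. The number $h$ of bad constraints is therefore $O(\xi/\eta^3)m$, which is less than $\beta m/2$ for large $K$. If $h=0$ we are done, by (\ref{slack}).

Otherwise we repair the assignment by a standard closure and matching argument; compare the last phases of the algorithm in \cite{CO}. Let ${\cal B}$ initially be the set of bad constraints. While some constraint outside ${\cal B}$ has more than $2\gamma k$ variables that occur in ${\cal B}$, add it to ${\cal B}$. After $h$ additions we would have $2h$ constraints on fewer than $kh+(1-2\gamma)kh$ variables, contradicting Lemma~\ref{expansion}. So the process stops with $|{\cal B}|<2h$.

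By Lemma~\ref{expansion} and Hall's theorem, we can give each constraint in ${\cal B}$ exactly $\lfloor(1-\gamma)k\rfloor$ of its variables, with no variable given twice. Reset each of these variables to $s_j$, where $j$ is its block in the constraint that received it.

A constraint in ${\cal B}$ now has at most $\gamma k+1\le2\gamma k$ mismatches. A constraint outside ${\cal B}$ was not bad, and at most $2\gamma k$ of its values have changed. By (\ref{slack}), both kinds satisfy $R_s$. We changed at most $2hk=O(\xi/\eta^3)n\le\delta n$ values, so this solution follows $s$.

\medskip\noindent{\bf Theorem 1(ii).}
Let $A$ be a solution. We first show that $R_*$ is rarely used. Suppose that $\mu m$ constraints receive a tuple that differs from $z$ in at most two positions. By Lemma~\ref{cells}(b), at least $(\Omega(\mu^2)-\xi)n$ variables occur in block 1 of one of them and in block 2 of another. Each such variable causes a difference from $z$, and there are at most $2m=O(n/K)$ differences in all. Hence $\mu=O(\sqrt\xi)=O(\eta^3)$. The same holds for $\bar z$.

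Give each remaining constraint a {\em label} $s\in S$ such that its tuple lies in $R_s$. Write $o_\eta(1)$ for a quantity bounded by a function of $\eta$ that tends to $0$ with $\eta$, uniformly in $K$, $u$ and $A$.

\begin{lemma}\label{rigid}
For each $j\in\{0,\ldots,r\}$ there are bits $\sigma_1,\ldots,\sigma_j$ such that all but $o_\eta(1)m$ constraints have a label beginning with $\sigma_1\cdots\sigma_j$, and $A=\sigma_i$ on $V_i$ for $1\le i\le j$, with $o_\eta(1)n$ exceptions.
\end{lemma}

\begin{proof}
We have just proved the case $j=0$. Assume the claim for $j-1$. For $b\in\{0,1\}$, let $P_b$ consist of the $j$th cells of the constraints whose label begins with $\sigma_1\cdots\sigma_{j-1}b$. Let $P_b$ have $x_bn$ positions, and put
\[
\psi_b=\sum_{i<j,\ \sigma_i\ne b}\pi_i(t).
\]
By $(*)$, the induction hypothesis and Lemma~\ref{cells}(a), the classes $V_1,\ldots,V_{j-1}$ supply at least $(x_b\psi_b-o_\eta(1))n$ positions of $P_b$ with value different from $b$. By (\ref{tight}), there are at most $x_b(\psi_b+2\sqrt\eta)n$ such positions altogether. So only $o_\eta(1)n$ variables of $V_j$ occur in $P_b$ and have value different from $b$.

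A variable of $V_j$ that occurs in both $P_0$ and $P_1$ is such an exception for one of the two values of $b$. By Lemma~\ref{cells}(b), the number of these variables is
\[
\Big((1-e^{-x_0})(1-e^{-x_1})e^{-t(d_1+\cdots+d_{j-1})}+O(\xi)\Big)n.
\]
It follows that $\min(x_0,x_1)=o_\eta(1)$. Let $\sigma_j$ be the value of $b$ with the larger $x_b$. Then all but $o_\eta(1)m$ constraints have a label beginning with $\sigma_1\cdots\sigma_j$. Consequently all but $o_\eta(1)n$ variables of $V_j$ occur in $P_{\sigma_j}$, and all but $o_\eta(1)n$ of those have value $\sigma_j$.\qed
\end{proof}

For small $\eta$, the case $j=r$ gives a $\sigma\in S$ that labels at least half of the constraints and is followed by $A$. It remains to bound its lifetime.

Every label begins with $1$, the tolerance in block 1 is $\eta^3$, and only $O(\eta^3)m$ constraints are unlabelled. So only $O(\eta^3)n$ variables of $V_1$ have value $0$. By Lemma~\ref{cells}(a), they occupy $O(\eta^{3/2})n$ positions. Now apply $(*)$ to the second cells of the constraints labelled $\sigma$. Every variable of $V_1$ with value $1$ is a mismatch there, so
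\[
\pi_1(1+\eta u)-O(\eta^{3/2})\le\theta_2(\sigma)=\pi_1(1+\eta T(\sigma)).
\]
Thus $T(\sigma)\ge u-O(\sqrt\eta)\ge u-\delta$. This proves Theorem~\ref{universal}.\qed

\medskip
Both corollaries rest on one observation.
\begin{quote}
$(**)$ If two solutions follow $s$ and $s'$, then they differ on $xn$ non-isolated variables, where $|x-d_\pi(s,s')|\le(r+2)\delta$. Changing their isolated variables produces exactly the Hamming distances $xn,xn+1,\ldots,xn+|V_0|$.
\end{quote}

\noindent{\bf Corollary 1.}
Let $M$ be a compact subset of the measure algebra, and take a finite $\epsilon$-net in it. The sets in the net cut $[0,1]$ into finitely many atoms of positive measure. Use these atoms as coordinates, with weights $1-\epsilon$ times their measures, so that $\pi_0=\epsilon$. Let $S$ consist of the indicator vectors of the sets in the net. Take $T\equiv1$, $\delta=\epsilon/(r+3)$ and $u\in[-1,0]$. Relate a solution to a point of $M$ if it follows a member of the net within $\epsilon$ of that point. By Theorem~\ref{universal} this relation covers both spaces, and by $(**)$ it distorts distances by $O(\epsilon)$.

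Conversely, let $M$ be a limit shape, with a dense sequence $y_1,y_2,\ldots$ For every $\epsilon$ there are points $A_1,A_2,\ldots$ of some hypercube with $|d(A_i,A_j)-d_M(y_i,y_j)|\le\epsilon$ for all $i,j$. For a uniform coordinate $v$, the sequence $(A_i(v))_i$ is a random element of $\{0,1\}^{\mathbb N}$. A subsequential weak limit $(Z_i)_i$, as $\epsilon\to0$, satisfies $\Pr[Z_i\ne Z_j]=d_M(y_i,y_j)$. Realize it on $[0,1]$ and send $y_i$ to the set $\{Z_i=1\}$. This isometry extends to $M$, because the measure algebra is complete.\qed

\medskip\noindent{\bf Corollary 2.}
Let $N$ be large and $h=1/(2N)$. Take a uniform $Y\in[0,1]$ and fair bits $\zeta_0,\ldots,\zeta_{N-2}$, all independent. Put $Z_i=\zeta_i$ if $Y\le2ih$, and $Z_i=\zeta_0$ otherwise. Then $\Pr[Z_i\ne Z_j]=jh$ for $i<j$, and all the $Z_i$ agree when $Y>1-4h$.

Use as coordinates the atoms into which the $Z_i$ cut the event $Y\le1-4h$, weighted by their probabilities. We obtain points $s^0,\ldots,s^{N-2}$ with $d_\pi(s^i,s^j)=jh$ for $i<j$, and $\pi_0=4h$. Choose $\delta<\epsilon/2$ with $(r+2)\delta\le h/4$. By $(**)$, a pair of solutions following points at distance $jh$ produces a full interval of distances, whose endpoints are within $h/2$ of $jh$ and $(j+4)h$.

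For (i), take $N$ so large that $w$ varies by less than $\epsilon/2$ on intervals of length $5h$. Set $T(s^j)=w(1-jh)$, so that $s^0$ has the largest lifetime.

Suppose that $u=w(q)-\epsilon$. If $1-q\le3h$, two copies of a solution following $s^0$ produce the required overlap. Otherwise choose $1\le j\le N-2$ with $1-q\in[(j+1)h,(j+3)h]$. Then $T(s^0)\ge T(s^j)\ge u+\delta$, and solutions following $s^0$ and $s^j$ produce the required overlap.

Conversely, suppose that a pair witnessing $q$-satisfiability follows two points at distance $jh$, chosen as in Theorem~\ref{universal}(ii). Then $|1-q-jh|\le5h$. Moreover $T(s^j)\ge u-\delta$: if $j>0$ then $s^j$ is one of the two points, and if $j=0$ then $T(s^j)$ is the largest lifetime. Hence $u<w(q)+\epsilon$.

For (ii), keep only those $s^j$ for which $1-jh$ is within $2h$ of $Q$. These include $s^0$. Take $T\equiv1$ and $u\in[-1,0]$. The distances between retained points are exactly the retained values $jh$, so the set of overlaps is within $7h$ of $Q$. If $Q$ has $g$ components and $h$ is small, the retained indices form $g$ widely separated runs. Intervals belonging to equal or consecutive indices intersect, so the Hamming distances also form $g$ runs.\qed

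\section{Proof of Theorem~\ref{sharpness}}

Call a formula {\em sparse} if each component of its variable--constraint incidence graph has at most one cycle. The following lemma is a known fact about admissible constraints \cite{CD}, applied to the relations $R^\pm$.

\begin{lemma}\label{sparse}
Under the hypothesis of Theorem~\ref{sharpness}(i), every sparse formula has a solution whose complement is also a solution.
\end{lemma}

\begin{proof}
Replace each $R$ by $R^\pm$. This relation is nonempty and closed under complement, so any value of one argument extends to an accepted tuple. It therefore suffices to satisfy the cycles.

A constraint on a cycle induces a binary relation on its two cycle variables. This relation is closed under complement and is not $\ne$, so it contains $00$ and $11$. We can thus give all cycle variables the same value.\qed
\end{proof}

\noindent{\bf Theorem 2(i).}
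The set $\C_\ell$ satisfies the hypothesis whenever $\C$ does, so we consider only $\C$. The case $q=1$ is Proposition~\ref{cd}. Fix $q\in(0,1)$, and let $P$ be the probability of $q$-satisfiability.

At a small constant density, w.h.p.\ the formula is sparse and its components have $O(\log n)$ variables. By Lemma~\ref{sparse}, we can make two solutions equal or complementary on each component as we please, so $P\to1$. At a large constant density $P\to0$ by the first moment method, because every assignment violates a constant fraction of the possible copies of $\Gamma_0$ or of $\Gamma_1$. The transition is therefore confined between two positive constant densities.

Suppose that the threshold is not sharp. By the mean value theorem, Proposition~\ref{bourgain} applies along a subsequence of $n$, at densities that we may assume converge to some $c>0$. W.h.p.\ all subformulas of bounded size are sparse. So, along a further subsequence, there is a fixed sparse formula $F$, on $r$ variables, such that adding a random copy of $F$ lowers $P$ by at least a constant $\delta>0$.

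Call a tuple $(v_1,\ldots,v_r)$ of distinct variables {\em fatal} if $\Phi$ is $q$-satisfiable but $\Phi\wedge F(v_1,\ldots,v_r)$ is not. Choose a random array $(v_{ij})$ of distinct variables, with $r$ rows and $2k$ columns. A {\em transversal} is a tuple with one entry from each row. Applying H\"older's inequality once for each row, and then Jensen's inequality over $\Phi$, gives
\begin{equation}\label{box}
\Pr[\mbox{all transversals are fatal}]\ge\delta^{(2k)^r}-o(1).
\end{equation}
Arrays of this kind are standard in sharp threshold proofs \cite{F05,HM}. Our additional step is to glue the rows together, so that they all receive the same values.

Let $\Psi$ be obtained from $\Phi$ as follows. Replace every occurrence of $v_{ij}$ by $v_{1j}$. Then add $\Gamma_0$ on the first half of row 1, and $\Gamma_1$ on the second half. The $J=2k(r-1)$ variables of the other rows are isolated in $\Psi$.

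\begin{lemma}\label{glue}
The laws of $\Psi$ and $\Phi$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Fix a formula $G$, with $I$ isolated variables. Consider an array whose first row consists of disjoint copies $C_0,C_1$ of $\Gamma_0,\Gamma_1$ in $G$, and whose other rows are isolated in $G$. Remove $C_0$ and $C_1$, and move each remaining occurrence of a variable of row 1 to any of the $r$ variables in its column. The resulting formulas are distinct, each has two fewer constraints than $G$, and each is mapped to $G$. Hence
\[
\frac{\Pr[\Psi=G]}{\Pr[\Phi=G]}\ge\frac{I(I-1)\cdots(I-J+1)}{n^J}\cdot\frac{(1-p)^2}{(pn^k)^2}\sum_{C_0,C_1}\ \prod_{v\in C_0\cup C_1}r^{\deg(v)-1}.
\]

Now draw $G$ from the law of $\Phi$. By Chebyshev's inequality, the following limits hold in probability. The ratio $I/n$ tends to $e^{-kc}$. The number of pairs $C_0,C_1$, divided by $(pn^k)^2$, tends to $1$. Over these pairs, the empirical law of the $2k$ numbers $\deg(v)-1$ tends to that of independent Poisson variables of mean $kc$.

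For such a Poisson variable $X$ we have ${\rm E}\,r^X=e^{kc(r-1)}$. So w.h.p.\ the displayed ratio is at least $e^{-kcJ}(e^{kc(r-1)})^{2k}-o(1)=1-o(1)$, which implies the lemma.\qed
\end{proof}

Undoing the gluing can shift the number of agreements by $J$, so we need a little room. Say that a formula has {\em margin $J$} if it has two solutions that, among its non-isolated variables, agree on at most $qn+\sqrt n-J$ and disagree on at most $(1-q)n+\sqrt n-J$. Isolated variables can be set freely, so margin $0$ is equivalent to $q$-satisfiability.

\begin{lemma}\label{margin}
The formula $\Phi$ has margin $J$ with probability at least $P-o(1)$.
\end{lemma}

\begin{proof}
Fix $L$. Choose $L$ variables at random, and let $\Phi_L$ be obtained by deleting all constraints that contain any of them. At a formula with $I$ isolated variables, the likelihood ratio of $\Phi_L$ to $\Phi$ is $(e^{kcL}+o(1))\binom IL/\binom nL$. This tends to $1$ in probability, so the two laws are at total variation distance $o(1)$.

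If $\Phi$ is $q$-satisfiable, fix a witnessing pair. If the chosen variables include at least $J$ agreements and at least $J$ disagreements of this pair, then $\Phi_L$ has margin $J$. Since $0<q<1$, this happens with probability at least $1-\epsilon_L-o(1)$, where $\epsilon_L\to0$ as $L\to\infty$. As $L$ is arbitrary, the lemma follows.\qed
\end{proof}

By Lemmas~\ref{glue} and~\ref{margin}, $\Psi$ has margin $J$ with probability at least $P-o(1)$. When it does, take a witnessing pair and copy the values of row 1 to the other rows. Then adjust the remaining isolated variables to bring the overlap within $1/\sqrt n$ of $q$. We obtain two solutions $A,B$ of $\Phi$ such that all rows of the array carry the same set $V\subseteq\{00,01,10,11\}$ of pairs $A(v)B(v)$.

Because of $\Gamma_0$ and $\Gamma_1$, neither $A$ nor $B$ is constant on row 1. Therefore $V$ contains $\{00,11\}$ or $\{01,10\}$. Let $x$ and $\bar x$ be solutions of $F$, given by Lemma~\ref{sparse}. In the first case there is a transversal on which $A=B=x$. In the second there is one on which $A=x$ and $B=\bar x$.

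So with probability at least $P-o(1)$, the formula $\Phi$ is $q$-satisfiable and some transversal is not fatal. By (\ref{box}), this event has probability at most $P-\delta^{(2k)^r}+o(1)$. This contradiction proves (i).

\medskip\noindent{\bf Theorem 2(ii).}
The set $\C_\ell$ is admissible, so $SAT(\C_\ell)$ has a sharp threshold. Let $\gamma n$ be the expected number of copies of each member of $\C_\ell$. Put $M=2^k|\C|+1$ and $\gamma_0=1/(8M)$, where $k$ is the arity of $\C$. Take any even $\ell>k$ with $e\ln\ell/\ell<\gamma_0/2$.

We show that there are $q_0,\kappa>0$ such that, for $0<q<q_0$ and large $n$,
\begin{equation}\label{coarse}
3/4\le\Pr[\Phi\mbox{ is $q$-satisfiable}]\le1-\kappa\qquad\mbox{for all }\gamma\in[\gamma_0/2,\gamma_0].
\end{equation}
Since $c_{1/2}$ is bounded by the first moment method, this means that the threshold is coarse. By monotonicity it suffices to prove each bound at one endpoint.

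\smallskip\noindent{\em The upper bound, at $\gamma=\gamma_0/2$.}
Expose the parity checks, and let $Z$ and $\alpha$ be as in Proposition~\ref{xor}. Let $R\in\C$ be such that $R^\pm$ implies $x_i\ne x_j$. The copies of $R$ are independent of $Z$. By the usual Poisson limit for short cycles, with probability bounded away from zero there are three copies of $R$ inside $Z$ whose $i$th and $j$th arguments form a triangle $(v,v'),(v',v''),(v'',v)$.

Suppose that such a triangle is present, and that solutions $A,B$ agree on at most $\alpha n$ variables. Since $\ell$ is even, the indicator vector $A\oplus\bar B$ of their agreements satisfies all parity checks. It therefore vanishes on $Z$, that is, $B=\bar A$ on $Z$. So $A$ satisfies $R^\pm$ on each of the three copies. This makes $A(v),A(v'),A(v'')$ pairwise different, which is impossible. The upper bound in (\ref{coarse}) follows for all $q<\alpha$.

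\smallskip\noindent{\em The lower bound, at $\gamma=\gamma_0$.}
For each $R\in\C$ fix a tuple $z\in R^\pm$. Replace each copy of $R$, with first $k$ arguments $v_1,\ldots,v_k$, by the equations $v_1\oplus v_i=z_1\oplus z_i$ for $2\le i\le k$. Keep the parity checks. If $A$ solves this linear system, then both $A$ and $\bar A$ satisfy $\Phi$.

Let $Y\ge1$ count the sets of equations, including the empty set, whose left sides sum to zero. The system is solvable if $Y=1$. For $x\in\{-1,1\}^n$, let $\chi_j(x)$ be the average of $\prod_{v\in E}x_v$ over all $j$-element sets $E$ of variables. Nonempty sums of equations from one copy of $R$ correspond to the nonempty even subsets of its first $k$ positions. So in the Poisson model, with $x$ uniform,
\[
{\rm E}\,Y={\rm E}_x\exp\Big(\gamma n\Big[\chi_\ell(x)+|\C|\sum_{j\ge2,\ j\ {\rm even}}\binom kj\chi_j(x)\Big]\Big).
\]

Put $y=|\sum_vx_v|/n$. For even $j$, extracting the coefficient of $X^j$ in $\prod_v(1+x_vX)$ gives
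\[
\binom nj\chi_j(x)=\sum_{i=0}^{j/2}(-1)^i\binom{(1-y)n/2}i\binom{yn}{j-2i}.
\]
The term $i=0$ is at most $y^2\binom nj$. Each term with $0<i<j/2$ is at most $y^2n^{j-1}$. The last term is nonpositive if $j=2$, and at most $n^{j-2}$ if $j\ge4$. Hence $\chi_j(x)\le(1+o(1))y^2+O(n^{-2})$, uniformly in $x$.

The standard Gaussian comparison ${\rm E}_x\exp(\lambda ny^2)\le(1-2\lambda)^{-1/2}$, valid for $0\le\lambda<1/2$, now gives
\[
{\rm E}\,Y\le(1-2\gamma_0M)^{-1/2}+o(1)=\sqrt{4/3}+o(1).
\]
So $\Pr[Y\ge2]\le{\rm E}\,Y-1<1/5$ for large $n$. With probability at least $4/5-o(1)$, the formula therefore has two complementary solutions.

W.h.p.\ a fraction $\iota+o(1)$ of the variables is isolated, where $\iota=e^{-\ell\gamma_0(|\C|+1)}$. Changing these variables produces every overlap $q<\iota$, to within $1/n$. This proves (\ref{coarse}) with $q_0=\min(\alpha,\iota)$.\qed

\medskip
The same proof shows that the shape of the solution space can remain random in the limit. At $\gamma=\gamma_0/2$ the formula is satisfiable w.h.p., by (\ref{coarse}) and the sharpness of $SAT(\C_\ell)$. Yet in the metric $d$ its set of solutions has diameter $1$ with probability at least $3/4$, and diameter at most $1-\alpha$ with probability bounded away from zero.

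\end{document}
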